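# When Do Separation Properties Determine the Strong Extension?

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman characterized the strong extension of a credal network through a *strong Markov condition*, which requires independence to survive changes of belief. This paper asks whether a stricter concept of independence could replace the belief changes. We consider closed convex sets of positive densities over finite variables, and all concepts of independence that hold whenever the conditional credal sets are strong products. The answer is negative on every graph that is not a (transitive) *series-parallel order*. On each such graph, some network has an extension that is a strong product at every d-separation, yet gives upper probability near one to an event whose upper probability in the strong extension is near zero. On series-parallel orders, d-separation with strong independence does determine the strong extension. We also identify exactly the graphs where the standard Markov condition does so, both for arbitrary and for binary variables.

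## 1 Introduction

A credal network attaches sets of probability measures to the nodes of a directed acyclic graph. These local sets are usually combined into the *strong extension*, the convex hull of the Bayesian networks that can be assembled from them. Cozman [7] looked for a justification of this construction in its separation properties. He showed that epistemic independence with the standard Markov condition does not even guarantee d-separation, and placed the blame on the Markov condition. His strong Markov condition, which adds invariance under *belief changes*, leads to the strong extension.

Belief changes are a costly device, as they operate on individual extreme points of a credal set. The obvious way to improve on Cozman's result would be to discard them and compensate elsewhere, by adopting a stricter concept of independence and imposing it at every d-separation. Existing examples do not exclude this. Epistemic and Kuznetsov independence are known to allow sets larger than the strong extension [19, 8], but those examples involve two unconnected variables and disappear under a stricter concept. Work on separation properties has mostly gone in the opposite direction, starting from an extension and deriving its independences [9, 3].

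This paper determines how far such an improvement can go. We impose the strictest requirement of this kind: given any value of the separating variables, the conditional credal set must be the strong product of its marginals. For finite variables and closed convex sets of positive densities, we obtain the following classification.

| Requirement imposed at | Local sets | The strong extension is always the largest extension exactly when the graph is |
|---|---|---|
| every d-separation | arbitrary | a series-parallel order |
| the standard Markov condition | simplices (or binary variables) | an interval order |
| the standard Markov condition | arbitrary | both |

All these graphs are transitive, so even a Markov chain with three nodes is excluded. Outside each class, if the variables may have many values, the error in an upper probability can be arbitrarily close to one.

The closest earlier work is by Moral and Cano [14] and by Rocha and Cozman [16]. They showed by examples that conditional strong independence has several inequivalent definitions. One definition inspects the extreme points of a joint credal set. Another, adopted in [16], inspects each conditional credal set separately. Our results show what this difference does to extensions. Cozman's description of the strong extension as the largest set satisfying the Markov condition [7, Theorem 1] holds under the first definition. Under the second, it holds for all local sets only on the graphs in the last row of the table, and it fails for the running example of [7].

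Sections 2 and 3 fix the concepts. Section 4 constructs extensions that have all separation properties but exceed the strong extension, and Section 5 gives the classification. Section 6 shows that one belief change is enough on every graph. Proofs are in Appendix A.

## 2 Credal sets

Every variable has finitely many values, and at least two. In this paper a *credal set* $K$ is a nonempty, closed, convex set of everywhere positive densities. The upper probability of an event $E$ is $\overline P_K(E)=\max_{p\in K}P(E)$. A credal set is a *simplex* if its extreme points are affinely independent. Every credal set for a binary variable is a simplex.

Bold letters denote disjoint collections of variables, and $K(\mathbf A|\mathbf c)=\{p(\mathbf A|\mathbf c):p\in K\}$. The following elementary fact is used throughout. If $K$ is the convex hull of a set $Q$, then $K(\mathbf A|\mathbf c)$ consists of the densities that are nonnegative linear combinations of the functions $p(\mathbf A,\mathbf c)$, $p\in Q$. Equivalently, it is the convex hull of the densities $p(\mathbf A|\mathbf c)$, $p\in Q$.

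### 2.1 Concepts of independence

The collection $\mathbf B$ is *epistemically irrelevant* to $\mathbf A$ given $\mathbf C$ if $K(\mathbf A|\mathbf b,\mathbf c)=K(\mathbf A|\mathbf c)$ for all $\mathbf b,\mathbf c$. *Epistemic independence* is irrelevance in both directions [19].

The *strong product* of two credal sets [6] is
$$K_1(\mathbf A)\boxtimes K_2(\mathbf B)=\operatorname{conv}\{p_1(\mathbf A)p_2(\mathbf B):p_1\in K_1,\ p_2\in K_2\}.$$

**Definition 1** *The collections $\mathbf A$ and $\mathbf B$ are* strongly independent *given $\mathbf C$ if, for every $\mathbf c$, each extreme point of $K(\mathbf A,\mathbf B|\mathbf c)$ is the product of its marginals [16]. They are* product independent *given $\mathbf C$ if, for every $\mathbf c$,*
$$K(\mathbf A,\mathbf B|\mathbf c)=K(\mathbf A|\mathbf c)\boxtimes K(\mathbf B|\mathbf c).$$

Product independence implies strong independence, which in turn implies
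$$K(\mathbf A,\mathbf B|\mathbf c)\subseteq K(\mathbf A|\mathbf c)\boxtimes K(\mathbf B|\mathbf c)\quad\text{for every }\mathbf c.\tag{1}$$
Our counterexamples satisfy product independence, while the positive results of Section 5 use only (1). The classification is therefore the same for all three conditions.

### 2.2 Admissible concepts

**Definition 2** *A concept of conditional independence is* admissible *if it holds whenever product independence holds.*

This is a mild restriction. Suppose a concept defines conditional independence by applying its unconditional version to each set $K(\mathbf A,\mathbf B|\mathbf c)$. To characterize strong extensions, it must at least hold in the strong extension of two unconnected nodes, which is an arbitrary strong product. It is then admissible. Epistemic independence, Kuznetsov's independence [7, Section 2.2], and both concepts of Definition 1 are admissible.

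One can instead require stochastic conditional independence at every extreme point of a joint credal set that includes $\mathbf C$. This is done in [13] and in the proofs of [7]. Example 1 below shows that this concept is not admissible. It is also the concept that the strong Markov condition was designed to justify, so it cannot serve as the starting point of a justification.

## 3 Graphical models

A *credal network* consists of a directed acyclic graph over variables $X_1,\dots,X_n$ and a local credal set $L(X_i|\pi)$ for each variable and each value $\pi$ of its parents $\mathrm{pa}(X_i)$. The nondescendants of $X_i$ other than its parents are denoted by $\mathrm{nD}(X_i)$.

A table $p(X_i|\mathrm{pa}(X_i))$ is *valid* if $p(X_i|\pi)\in L(X_i|\pi)$ for each $\pi$. A *valid Bayesian network* is a product of valid tables, one for each variable. The *strong extension* $S$ is the convex hull of the valid Bayesian networks.

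An *extension* is any credal set $K$ over all the variables with $K(X_i|\pi)\subseteq L(X_i|\pi)$ for all $i$ and $\pi$. (Equality holds in all our counterexamples.) An extension satisfies the *Markov condition* for a concept of independence if each $X_i$ is independent of $\mathrm{nD}(X_i)$ given $\mathrm{pa}(X_i)$.

**Definition 3** *An extension is* fully separated *if $\mathbf A$ and $\mathbf B$ are product independent given $\mathbf C$ whenever $\mathbf C$ d-separates them.*

A fully separated extension satisfies the Markov condition and d-separation for all admissible concepts at once. The strong extension is fully separated (Lemma 2 in Appendix A), a version of the d-separation property in [7].

Three small graphs govern our results:
$$\begin{array}{ll}
\text{the chain:}& W\to X\to Y,\\
\text{the N:}& W\to X\leftarrow Y\to Z,\\
\text{the pair of arcs:}& W\to X\qquad Y\to Z.
\end{array}$$

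A directed acyclic graph is transitive exactly when it has no induced copy of the chain.

The *parallel composition* of two graphs is their disjoint union. The *series composition* also has an arc from every node of the first graph to every node of the second. A *series-parallel order* is a graph built from single nodes by these operations. These are exactly the transitive directed acyclic graphs with no induced N [18].

An *interval order* is a graph whose nodes can be given real intervals $[s_i,t_i]$, with all endpoints distinct, so that $X_j\to X_i$ exactly when $t_j<s_i$. These are exactly the transitive directed acyclic graphs with no induced pair of arcs [10].

## 4 Fully separated extensions

Cozman's Example 1 adds one density to a set of Bayesian networks and destroys d-separation. In the same network, one can add a density to the strong extension without affecting any d-separation.

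**Example 1** Take the binary network $W\to X\to Y\to Z$ of [7, Figure 1], whose local sets are
$$p(w)\in[0.2,0.3],\qquad p(x|w)\in[0.1,0.2],\qquad p(x|w^c)\in[0.8,0.9],$$
$$p(y|x)\in[0.4,0.5],\quad p(y|x^c)\in[0.5,0.6],\quad p(z|y)\in[0.7,0.8],\quad p(z|y^c)\in[0.1,0.2].$$
Let $p^*$ use the upper endpoint of every interval, except that
$$p^*(z|y,x)=0.76,\qquad p^*(z|y,x^c)=0.75.$$
Let $K$ be the convex hull of $S$ and $p^*$.

The density $p^*$ is not in $S$. Its tables for $W$, $X$ and $Y$ are at endpoints, so all valid Bayesian networks in a mixture equal to $p^*$ would have to share them. In such a mixture, $p(z|y,x)=p(z|y,x^c)$.

On each of the events $x$, $x^c$ and $y^c$, however, $p^*$ agrees with a valid Bayesian network. For the event $y$, take valid Bayesian networks $p_1$ and $p_2$ in which $(p(y|x),p(y|x^c),p(z|y))$ equals $(0.5,0.5,0.8)$ and $(0.4,0.6,0.7)$ respectively, with the other parameters as in $p^*$. Then
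$$p^*(W,X,y,Z)=0.6\,p_1(W,X,y,Z)+0.5\,p_2(W,X,y,Z).$$
The weights do not sum to one, but Bayes rule removes the discrepancy. Hence $K$ and $S$ have the same conditional sets given any value of $X$ or of $Y$. Every d-separation in this graph conditions on $X$ or on $Y$, so $K$ is fully separated. ◊

The example does not depend on a fortunate choice of numbers or of graph.

**Theorem 1** *Suppose a credal network has arcs $W\to X\to Y$ and no arc $W\to Y$. Suppose each local set of $X$ and of $Y$ has nonempty interior in its probability simplex. Then the network has a fully separated extension that strictly contains $S$.*

The small discrepancies produced in this way accumulate, however narrow the local sets are.

**Corollary 1** *Fix two closed intervals of positive length inside $(0,1)$. Use them as the two transition intervals at every step of a binary chain $X_0\to X_1\to\dots\to X_{3n}$, with any local set for $X_0$. There is $\gamma>0$, depending only on the intervals, such that for every $n\geq1$ some fully separated extension $K\supseteq S$ and some event $E$ satisfy*
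$$\overline P_S(E)\le e^{-\gamma n},\qquad \overline P_K(E)\ge 1-e^{-\gamma n}.$$

With many-valued variables, three nodes suffice for a gap of this size. The gap can even be hidden from all conditional and marginal sets, whether or not they correspond to d-separations.

**Theorem 2** *For every $\varepsilon>0$ there are a network $W\to X\to Y$ whose local sets are simplices, a fully separated extension $K\supseteq S$, and an event $E$, such that:*

1. *$K$ and $S$ have the same marginal set on every proper subcollection of the variables;*
2. *$K$ and $S$ have the same conditional set given any value of any nonempty proper subcollection;*
3. *$\overline P_S(E)\le\varepsilon$ and $\overline P_K(E)\ge1-\varepsilon$.*

The construction exploits dilation [17]. The variable $X$ is almost uniform whatever the value of $W$, so in a valid Bayesian network it carries almost no information from $W$ to $Y$. But each value of $X$ has a tiny lower probability, and observing it makes the credal set for $(W,Y)$ almost vacuous. This leaves room for a density in which $Y$ and $X$ nearly determine $W$.

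## 5 Graphs where separation suffices

The chain is one of three obstructions. To state the classification, we give a name to the worst possible failure.

**Definition 4** *A requirement on extensions* leaves a total gap *on a graph if, for every $\varepsilon>0$, there are a network on that graph with polytopes as local sets, an extension $K$ meeting the requirement, and an event $E$, such that $\overline P_S(E)\le\varepsilon$ and $\overline P_K(E)\ge1-\varepsilon$. The numbers of values of the variables may depend on $\varepsilon$.*

The main result is a dichotomy for d-separation.

**Theorem 3**

1. *If the graph is a series-parallel order, then $S$ is the largest extension in which every d-separation is a strong independence.*
2. *On every other directed acyclic graph, full separation leaves a total gap.*

Thus, on a given graph, some admissible concept makes $S$ the largest extension satisfying d-separation for all local sets if and only if the graph is a series-parallel order.

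The Markov condition imposes fewer statements, and is sufficient on a smaller class of graphs.

**Theorem 4**

1. *Suppose the graph is an interval order. If it is also a series-parallel order, or if all local sets are simplices, then $S$ is the largest extension satisfying the Markov condition for strong independence.*
2. *If the graph is not an interval order, the Markov condition for product independence leaves a total gap, even with simplices as local sets. Moreover, some network with binary variables on this graph has an extension that satisfies this condition and is not contained in $S$.*

Theorem 3 covers the remaining case of the table in Section 1, namely arbitrary local sets on an interval order that is not series-parallel.

The counterexamples for the N and the pair of arcs use a tool from the study of Bell inequalities: the game of Clauser, Horne, Shimony and Holt [5], in its version over finite fields [4, 2]. For the pair of arcs, the added density is simply a noisy Popescu–Rohrlich box [15]. That density is not fully separated, and the N requires a further idea. There, the box can be simulated at each value of $Y$ by decomposing the marginal density of $W$ in a suitable way. Different values of $Y$ need different decompositions, and no separation property compares them.

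## 6 Belief changes

The results above show that belief changes cannot be traded for an admissible concept of independence. In the other direction, Cozman's condition can be weakened considerably. It allows arbitrary sequences of belief changes toward arbitrary densities, but a single change toward a density already in the credal set is enough.

As in the proof of [7, Theorem 3], consider the marginal set $K(X_i,\mathbf N_i)$, where $\mathbf N_i=\mathrm{pa}(X_i)\cup\mathrm{nD}(X_i)$. A *belief change* replaces one extreme point $p$ of this set by $p(X_i|\mathbf N_i)p'(\mathbf N_i)$ and takes the convex hull again. Call the change *internal* if $p'\in K(\mathbf N_i)$.

**Theorem 5** *On every graph, $S$ is the largest extension with the following property: for each $i$, after any single internal belief change, $X_i$ is epistemically irrelevant to $\mathrm{nD}(X_i)$ given $\mathrm{pa}(X_i)$.*

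The proof is a small modification of Cozman's argument.

## 7 Discussion

Cozman's diagnosis was that the weakness lies in the Markov condition rather than in epistemic independence. Theorem 3 confirms this for every admissible concept of independence, even with d-separation added. Together with Theorem 5, it also settles how long the sequences of belief changes must be. Length one is sufficient on every graph. Length zero, with the best admissible concept and all d-separations, is sufficient exactly on series-parallel orders. On other graphs it can leave an error arbitrarily close to one.

There is a practical consequence. An expert may accept every independence shown by a graph, in the strong sense of Definition 1, without being committed to the bounds computed from the strong extension. Those bounds rest on a further assumption: that a single mixture of Bayesian networks accounts for all values of the conditioning variables at once.

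Convexity matters here. For non-convex sets one can require every conditional density to factorize, and the Markov condition then forces every joint density to be a Bayesian network. Such a requirement distinguishes sets with identical lower expectations, which the behavioral approach of [7] seeks to avoid.

Two questions are not treated. The positive results assume positive densities. We have also not classified the graphs where d-separation suffices when all variables are binary. By Theorems 1, 3 and 4, that class contains the series-parallel orders and the interval orders, and contains only transitive graphs.

## A Proofs

**Lemma 1** *Marginalizing or conditioning $K_1\boxtimes K_2$ with respect to variables of the second factor gives $K_1\boxtimes K_2'$, where $K_2'$ results from the same operation on $K_2$. In particular, product independence and (1) are preserved when variables are dropped from $\mathbf A$ or $\mathbf B$.*

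*Proof.* The operation sends $p_1p_2$ to $p_1p_2'$, and it commutes with taking convex hulls (Section 2). ◊

For an arc $X\to Y$, a *valid pair* is the product of a valid table for $X$ and a valid table for $Y$. A *substitute* for the arc is a function
$$\varphi=q(X|\mathrm{pa}(X))\;r(Y|\mathrm{pa}(Y)\cup\mathrm{pa}(X))$$
with three properties:

- The table $q$ is valid.
- Each density $r(Y|\cdot)$ belongs to the local set indexed by the value of $\mathrm{pa}(Y)$.
- For each value $x$, the restriction of $\varphi$ to $\{X=x\}$ is a nonnegative linear combination of restrictions of valid pairs.

**Lemma 2** *Select some arcs, possibly none, with no node in common, and a substitute for each. Form all products that contain a valid pair or the substitute for each selected arc, and a valid table for each remaining variable. Their convex hull $K$ is a fully separated extension containing $S$.*

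*Proof.* In each product, the table of a variable depends only on its ancestors. So the product is a density, and the conditional density of $X_i$ given its predecessors in a topological order lies in the appropriate local set. By convexity of the local sets, $K$ is an extension. Clearly $K\supseteq S$.

Let $\mathbf C$ d-separate $\mathbf A$ and $\mathbf B$, and let $\mathbf U$ consist of these variables and their ancestors. By [12], $\mathbf C$ separates $\mathbf A$ from $\mathbf B$ in the moral graph of $\mathbf U$. A *family*, meaning a node with its parents, is a clique of that graph. Hence $\mathbf U\setminus\mathbf C$ splits into $\mathbf A'\supseteq\mathbf A$ and $\mathbf B'\supseteq\mathbf B$ so that each family in $\mathbf U$ lies in $\mathbf A'\cup\mathbf C$ or in $\mathbf B'\cup\mathbf C$.

Sum out the variables outside $\mathbf U$ in reverse topological order, and fix $\mathbf c$. Consider the cone generated by the resulting functions of $(\mathbf A',\mathbf B')$. For a selected arc $X\to Y$ there are three cases.

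- If $Y\notin\mathbf U$, what remains is an arbitrary valid table for $X$, or nothing.
- If $Y\in\mathbf U$ and $X\in\mathbf C$, omitting the substitute does not change the cone. What remains is two valid tables, chosen separately.
- If $Y\in\mathbf U$ and $X\notin\mathbf C$, both families contain $X$. So the entire factor depends only on $\mathbf A'$ or only on $\mathbf B'$.

All factors are now chosen separately, and each depends on one side only. The cone is therefore generated by the products $f(\mathbf A')g(\mathbf B')$, where $f$ and $g$ range separately over two sets of positive functions. After normalization, $K(\mathbf A',\mathbf B'|\mathbf c)$ is a strong product. Apply Lemma 1. ◊

**Theorem 1:** Fix values $w_0$ and $x_0$. For each value $\pi$ of $\mathrm{pa}(X)$, let $q(X|\pi)$ be an extreme point of $L(X|\pi)$ that maximizes the probability of $x_0$. For $0<\delta<1$ define
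$$(h_1(w),h_2(w))=\begin{cases}(1,1-\delta)&\text{if }w=w_0,\\(1-\delta,1)&\text{otherwise.}\end{cases}$$
In each $L(X|\pi)$ the probability of $x_0$ ranges over an interval of positive length. So for small $\delta$ there are valid tables $q_1,q_2$ with $q_j(x_0|\pi)=h_j(w)q(x_0|\pi)$, where $w$ is the value of $W$ in $\pi$.

Choose valid tables $r_1,r_2$ for $Y$ that coincide when $X\ne x_0$ and differ at every parent value with $X=x_0$. Put
$$r=\frac{h_1r_1+h_2r_2}{2-\delta}.$$
Each density in $r$ is a convex combination of two members of the appropriate local set. On $\{X\ne x_0\}$ we have $qr=qr_1$, and on $\{X=x_0\}$ we have $qr=(q_1r_1+q_2r_2)/(2-\delta)$. Thus $qr$ is a substitute, and Lemma 2 gives a fully separated extension $K\supseteq S$.

Let $p^*\in K$ be the product of $qr$ with valid tables for the other variables that consist of extreme points of the local sets. Suppose $p^*=\sum_j\lambda_jp_j$ is a mixture of valid Bayesian networks with positive weights. Number the variables topologically. If all $p_j$ agree with $p^*$ on the marginal of $X_1,\dots,X_{i-1}$, then
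$$p^*(X_i|x_1,\dots,x_{i-1})=\sum_j\lambda_j\,p_j(X_i|\pi).\tag{2}$$
If $X_i$ precedes $Y$, the left side is an extreme point of $L(X_i|\pi)$, so the agreement extends to $X_i$. By induction, (2) holds for $X_i=Y$. Its right side then does not depend on $W$, while its left side does when $X=x_0$. Hence $p^*\notin S$. ◊

**Corollary 1:** Divide the chain into blocks $\mathbf B_j=(X_{3j-2},X_{3j-1},X_{3j})$, $1\le j\le n$. Given the value $a$ of $X_{3j-3}$, a block is a three-node network. Let $S_a$ be its strong extension, and let $p^*_a\notin S_a$ be the density from the previous proof, with the same substitute for both values of $a$.

By strict separation of convex sets, there are functions $f_a$ whose expectation is at most $-1$ throughout $S_a$ and at least $1$ under $p_a^*$. Let $M$ bound their absolute values, and put
$$E=\Big\{\sum_{j=1}^n f_{X_{3j-3}}(\mathbf B_j)\ge0\Big\}.$$
Apply Lemma 2 to the arcs $X_{3j-1}\to X_{3j}$. The resulting $K$ contains a density $p^*$ under which each block, given the past, has density $p^*_{X_{3j-3}}$.

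Given the past, each summand has expectation at least $1$ under $p^*$, and at most $-1$ under any valid Bayesian network. The centered summands are martingale differences bounded by $2M$. Azuma's inequality [1] gives both bounds with $\gamma=1/(8M^2)$. ◊

The next constructions use the following densities on $\mathbb Z_m$, for $0<\eta<1$:
$$\nu_j(x)=(1-\eta)\,\mathbf 1\{x=j\}+\eta/m\qquad(j\in\mathbb Z_m).$$
Their convex hull $R$ is a simplex, and their average is uniform.

**Theorem 2:** Assume $\varepsilon<1$. Fix $m\ge3$ with $1/(m-1)\le\varepsilon$, and let $\eta<\min(\varepsilon,1/m)$, to be chosen below. All variables take values in $\mathbb Z_m$. The local sets are as follows.

- $L(W)$ contains only the uniform density.
- $L(X|w)$ is the simplex with vertices $q_j$, $j\in\mathbb Z_m$, where $q_j(j)=\eta$ and $q_j(x)=(1-\eta)/(m-1)$ for $x\ne j$.
- $L(Y|x)=R$.

Each local set contains the uniform density, so $S$ does too. Define $E=\{Y=W+X\}$,
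$$p^*(w,x,y)=m^{-2}\big((1-\varepsilon)\,\mathbf 1\{y=w+x\}+\varepsilon/m\big),$$
and $K=\operatorname{conv}(S\cup\{p^*\})$.

*Item 1.* Every proper marginal of $p^*$ is uniform, and so belongs to the corresponding marginal of $S$. This also shows that $K$ is an extension.

*Item 2.* It is enough to condition on one variable, since further conditioning preserves equality of sets.

Given $w$, the density $p^*$ agrees with the Bayesian network that has uniform $X$ and the table $p^*(Y|w,X)$ for $Y$. This table is valid because $\eta\le\varepsilon$.

Given $x_0$, take any $(w_0,y_0)$. Let $p(X|w_0)$ be uniform, $p(X|w)=q_{x_0}$ for $w\ne w_0$, and $p(Y|x_0)=\nu_{y_0}$. As $\eta\to0$, the density $p(W,Y|x_0)$ tends to the point mass at $(w_0,y_0)$.

Given $y_0$, take any $(w_0,x_0)$. Make the same choices, and put $p(Y|x)=\nu_{y_0+1}$ for $x\neq x_0$. Then $p(w_0,x_0,y_0)\to m^{-2}$, while $p(w,x,y_0)\le\eta$ for every other $(w,x)$. So $p(W,X|y_0)$ tends to the point mass at $(w_0,x_0)$.

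In each of the last two cases, the conditional set of $S$ contains the columns of a matrix that tends to the identity. The corresponding conditional density of $p^*$ is positive and does not depend on $\eta$. For small $\eta$ its coordinates with respect to these columns are therefore positive, and it lies in their convex hull. Choose $\eta$ small enough for all $x_0$ and $y_0$.

The only nontrivial d-separation conditions on $X$. So $K$ is fully separated, because $S$ is.

*Item 3.* We have $P^*(E)\ge1-\varepsilon$. In a valid Bayesian network $p(x|w)\le1/(m-1)$, so
$$P(E)=\frac1m\sum_x\sum_w p(x|w)\,p(Y=w+x\,|\,x)\le\frac1m\cdot\frac{m}{m-1}\le\varepsilon.\qquad◊$$

The following bounds are known [5, 4, 2]. We include the short proof.

**Lemma 3** *Let $m$ be prime, and let $A$ and $B$ be independent and uniform on $\mathbb Z_m$. For all functions $f,g:\mathbb Z_m\to\mathbb Z_m$, the event $f(A)+g(B)=AB$ has probability at most $2/\sqrt m$. If $m=2$, it has probability at most $3/4$.*

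*Proof.* Let $d(b)$ count the solutions $a$ for a given $b$, and let $\bar d$ be its average. Two distinct values $a,a'$ are both solutions for at most one $b$, since this requires $f(a)-f(a')=(a-a')b$. Hence $\sum_b d(b)(d(b)-1)\le m(m-1)$. By convexity $\bar d(\bar d-1)\le m-1$, so the probability $\bar d/m$ is at most $(1+\sqrt m)/m\le 2/\sqrt m$. For $m=2$, adding the four equations gives $0=1$, so at least one fails. ◊

**Lemma 4** *Let $H$ be an induced subgraph of $G$, and let $K$ be an extension of a network on $H$ with strong extension $S$. By adding binary variables with singleton local sets, one obtains a network on $G$ with strong extension $S'$, and an extension $K'$, whose marginals on $H$ are $S$ and $K$. If $K$ is fully separated, so is $K'$. The same holds for the Markov condition for product independence.*

*Proof.* Give each new variable only the uniform density. Let the local sets of the old variables depend only on their parents in $H$. For fixed values of the new variables, a valid Bayesian network on $G$ is a constant times a valid Bayesian network on $H$. So the marginal of $S'$ on $H$ is $S$.

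Let $K'$ consist of the members of $K$ multiplied by the uniform density of the new variables. It is an extension. A product independence holds in $K'$ whenever its restriction to $H$ holds in $K$, and the restriction is trivially true if one side is empty.

A path in $H$ that is active given $\mathbf C\cap H$ is active in $G$ given $\mathbf C$. So d-separations in $G$ restrict to d-separations in $H$, which proves the first claim.

For $X_i$ in $H$, its parents in $G$ restrict to its parents in $H$. Its nondescendants in $G$ restrict to a subset of its nondescendants in $H$. Lemma 1 now gives the second claim. ◊

**Theorem 3:** *Part 1.* By Lemma 2, $S$ has the stated property. We show by induction on the graph that an extension $K$ satisfying (1) at every d-separation is contained in $S$. For one node this is the definition of an extension.

Otherwise the graph is composed of $G_1$ and $G_2$, with variables $\mathbf V_1$ and $\mathbf V_2$. In both compositions $\mathbf V_1$ contains all its ancestors, so d-separations of $G_1$ hold in the whole graph. By induction, $K(\mathbf V_1)$ is contained in the strong extension $S_1$ of $G_1$.

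In a parallel composition, the same argument gives $K(\mathbf V_2)\subseteq S_2$. The two parts are d-separated by the empty set, so $K\subseteq S_1\boxtimes S_2=S$.

In a series composition, each value $\mathbf v_1$ determines a network on $G_2$, and $K(\mathbf V_2|\mathbf v_1)$ is an extension of it. Suppose $\mathbf C$ d-separates $\mathbf A$ and $\mathbf B$ in $G_2$. Then $\mathbf C\cup\mathbf V_1$ d-separates them in the whole graph, because a path leaving $G_2$ enters $\mathbf V_1$ at a non-collider. By induction, $K(\mathbf V_2|\mathbf v_1)$ is contained in the strong extension of that network.

Now write $p\in K$ as $p(\mathbf V_1)p(\mathbf V_2|\mathbf V_1)$. This expression is affine in $p(\mathbf V_1)$ and in each $p(\mathbf V_2|\mathbf v_1)$ separately. Expand each of these pieces as a mixture of valid Bayesian networks. Every resulting term is a valid Bayesian network on the whole graph, because all of $\mathbf V_1$ are parents of each node of $G_2$. Hence $p\in S$.

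*Part 2.* The graph has an induced chain or an induced N. By Lemma 4 and Theorem 2, it remains to treat $W\to X\leftarrow Y\to Z$.

Let $m$ be prime. The variables $X$ and $Y$ take values in $\mathbb Z_m$. The variable $Z=(Z_1,Z_2)$ is a pair of elements of $\mathbb Z_m$, and $W=(W_j)_{j\in\mathbb Z_m}$ is a vector of $m$ such elements. Let $\alpha_{j,v}$ be the density under which the coordinates of $W$ are independent, $W_j$ has density $\nu_v$, and the other coordinates are uniform. The local sets are as follows.

- $L(W)$ is the convex hull of all $\alpha_{j,v}$.
- $L(Y)$ contains only the uniform density.
- $L(X|w,y)=R$.
- $L(Z|y)$ consists of the densities with $Z_1$ uniform and $p(Z_2|z_1)\in R$ for all $z_1$.

These are polytopes containing the uniform density. Define
$$p^*(w,x,y,z)=\frac1{m^4}\sum_{v,t\in\mathbb Z_m}\alpha_{y,v}(w)\,\nu_t(x)\,\nu_{vz_1-t}(z_2),\tag{3}$$
and $K=\operatorname{conv}(S\cup\{p^*\})$.

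Summing (3) over $x$, then over $t$, then over $v$, shows that $p^*(W,Y,Z)$ is uniform. For fixed $y$, each term of (3) is proportional to the restriction of a valid Bayesian network to $\{Y=y\}$. Consequently
$$K(W,Y,Z)=S(W,Y,Z),\qquad K(W,X,Z|y)=S(W,X,Z|y)\ \text{ for all }y.\tag{4}$$
In particular, $K$ is an extension.

Let $\mathbf C$ d-separate nonempty collections $\mathbf A$ and $\mathbf B$. If $Y\in\mathbf C$, the second equality in (4) applies. Suppose $Y\notin\mathbf C$. Then $X$ is d-connected to every other node outside $\mathbf C$, so $X\notin\mathbf A\cup\mathbf B$. As $Y$ and $Z$ are adjacent, the statement separates $W$ from $Y$ or $Z$, which requires $X\notin\mathbf C$. So the first equality applies. In both cases $K(\mathbf A,\mathbf B|\mathbf c)=S(\mathbf A,\mathbf B|\mathbf c)$, and $K$ is fully separated.

Let $E=\{X+Z_2=W_YZ_1\}$. In the mixture component of (3) indexed by $(v,t)$, the equalities $W_Y=v$, $X=t$ and $Z_2=vZ_1-t$ each fail with probability at most $\eta$. Hence $P^*(E)\ge1-3\eta$.

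To bound $\overline P_S(E)$, consider a valid Bayesian network. By linearity we may assume that $W$ has density $\alpha_{j,v}$. Every conditional table is a mixture of deterministic tables, so for an upper bound we may also assume $X=f(W,Y)$ and $Z_2=g(Z_1,Y)$.

The event $Y=j$ has probability $1/m$. Condition on $Y=y\ne j$ and on all coordinates of $W$ other than $W_y$. Then $W_y$ and $Z_1$ are independent and uniform, and Lemma 3 applies. Therefore
$$\overline P_S(E)\le\frac1m+\frac2{\sqrt m}.$$
Take $m$ large and $\eta$ small. ◊

**Theorem 4:** *Part 1.* By Lemma 2, $S$ satisfies the Markov condition. Let $K$ be any extension that satisfies it in the weak form (1).

Suppose first that the graph is also series-parallel. We repeat the induction of Theorem 3, noting that both graph classes are closed under induced subgraphs. In a series composition, the Markov condition for the whole graph gives the Markov condition for $K(\mathbf V_1)$ and for each $K(\mathbf V_2|\mathbf v_1)$, and the earlier argument applies.

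In a parallel composition one part has no arcs, since otherwise there would be an induced pair of arcs. So some $X_i$ is isolated. Let $\mathbf V$ denote the other variables. The Markov condition at $X_i$ gives $K\subseteq L(X_i)\boxtimes K(\mathbf V)$. By Lemma 1, $K(\mathbf V)$ satisfies the Markov condition of the remaining graph in the form (1). Induction gives $K\subseteq S$.

Suppose now that all local sets are simplices. The argument follows the idea of Kuhn's conversion of behavior strategies into mixed strategies [11]. Take intervals $[s_i,t_i]$ representing the graph. At a time $\tau$ that is not an endpoint, let $\mathbf F$ be the *finished* variables ($t_i<\tau$) and $\mathbf O$ the *open* variables ($s_i<\tau<t_i$). An open variable has all its parents in $\mathbf F$ and no descendant in $\mathbf F\cup\mathbf O$.

For $X_i\in\mathbf O'\subseteq\mathbf O$, the Markov condition and Lemma 1 therefore give
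$$K(\mathbf O'|\mathbf f)\subseteq L(X_i|\pi_i)\boxtimes K(\mathbf O'\setminus\{X_i\}\,|\,\mathbf f),$$
where $\pi_i$ is the value of $\mathrm{pa}(X_i)$ in $\mathbf f$. Fix $p\in K$. Iterating this inclusion yields
$$p(\mathbf f,\mathbf o)=\sum_{\beta}\mu_\tau(\mathbf f,\beta)\prod_{X_i\in\mathbf O}\beta_i(x_i),\qquad\mu_\tau\ge0,\tag{5}$$
where $\beta$ ranges over tuples of vertices $\beta_i$ of $L(X_i|\pi_i)$, one for each open variable.

Affinely independent densities are linearly independent, and so are their tensor products. Hence the coefficients in (5) are unique. Write $\mu_-$ and $\mu_+$ for the coefficients just before and just after an endpoint of $X_i$, and write $\beta$ for the vertices of the other open variables. Uniqueness gives
$$\text{at }s_i:\qquad \sum_{\beta_i}\mu_+(\mathbf f,\beta,\beta_i)=\mu_-(\mathbf f,\beta),\tag{6}$$
$$\text{at }t_i:\qquad \mu_+(\mathbf f,x_i,\beta)=\sum_{\beta_i}\mu_-(\mathbf f,\beta,\beta_i)\,\beta_i(x_i).\tag{7}$$

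For each $i$ and each pair $(\mathbf f,\beta)$ in (6), independently draw a vertex $\xi_i(\mathbf f,\beta)$ with probabilities $\mu_+(\mathbf f,\beta,\cdot)/\mu_-(\mathbf f,\beta)$. If the denominator is zero, choose any vertex. Then pass through the endpoints in increasing order. At $s_i$, set $\beta_i=\xi_i(\mathbf f,\beta)$ for the current $(\mathbf f,\beta)$. At $t_i$, draw $x_i$ from $\beta_i$.

The state before $s_i$ is independent of $\xi_i$. So (6) and (7) show by induction that the state at time $\tau$ has distribution $\mu_\tau$. After the last endpoint, this distribution is $p$.

Finally, fix all the functions $\xi_i$. At time $s_i$ the finished variables are exactly $\mathrm{pa}(X_i)$, and the parents of every open variable are among them. By induction on $s_i$, the vertex $\beta_i$ is a function of $\mathrm{pa}(X_i)$ alone. So for fixed $\xi$ the procedure samples from a valid Bayesian network. Averaging over $\xi$ gives $p\in S$.

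*Part 2.* The graph has an induced chain or an induced pair of arcs, and by Lemma 4 it is enough to treat these two graphs. For the chain, use Theorem 2 for the total gap and Theorem 1 for binary variables.

For $W\to X$, $Y\to Z$, let all variables take values in $\mathbb Z_m$ with $m$ prime. Give $W$ and $Y$ only the uniform density, and let $L(X|w)=L(Z|y)=R$. Define
$$p^*(w,x,y,z)=\frac1{m^3}\sum_{t\in\mathbb Z_m}\nu_t(x)\,\nu_{wy-t}(z),\qquad K=\operatorname{conv}(S\cup\{p^*\}).$$

The marginals $p^*(W,Y,Z)$ and $p^*(W,X,Y)$ are uniform. For fixed $w$, each term is proportional to the restriction of a valid Bayesian network. The same is true for fixed $y$, after replacing $t$ by $wy-t$. So $K$ and $S$ have the same sets
$$K(W,Y,Z),\quad K(W,X,Y),\quad K(X,Y,Z|w),\quad K(W,X,Z|y).$$
These are the sets examined by the Markov condition. Thus $K$ is an extension that satisfies it for product independence.

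For $E=\{X+Z=WY\}$ we have $P^*(E)\ge1-2\eta$. Writing tables as mixtures of functions, Lemma 3 gives $\overline P_S(E)\le2/\sqrt m$, which proves the total gap. For $m=2$ and $\eta=1/10$, we get $P^*(E)\ge4/5>3/4\ge\overline P_S(E)$. ◊

**Theorem 5:** Write $\mathbf D=\mathrm{nD}(X_i)$. At every extreme point of $S(X_i,\mathbf N_i)$, the variables $X_i$ and $\mathbf D$ are stochastically independent given $\mathrm{pa}(X_i)$. A belief change preserves this. Each generator of the changed set then satisfies $p(\mathbf D|\pi,x_i)=p(\mathbf D|\pi)$, so $S$ has the stated property.

Conversely, let $K$ have the property. Fix an extreme point $p$ of $K(X_i,\mathbf N_i)$ and a parent value $\pi$. Choose $p'\in K(\mathbf N_i)$ such that $e=p'(\mathbf D|\pi)$ is an extreme point of $K(\mathbf D|\pi)$. The changed set $K'$ contains $q=p(X_i|\mathbf N_i)p'(\mathbf N_i)$, and $K'(\mathbf D|\pi)\subseteq K(\mathbf D|\pi)$ because the change is internal.

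By irrelevance, every $q(\mathbf D|\pi,x_i)$ lies in $K(\mathbf D|\pi)$. These densities average to $e$ with positive weights, so they all equal $e$. Hence $p(X_i|\pi,\mathbf d)=q(X_i|\pi,\mathbf d)$ does not depend on $\mathbf d$.

As $\pi$ was arbitrary, every extreme point of $K(X_i,\mathbf N_i)$ is a member of $K(\mathbf N_i)$ times a valid table. Number the variables topologically and marginalize. Every member of $K(X_1,\dots,X_i)$ is then a mixture of products of a member of $K(X_1,\dots,X_{i-1})$ and a valid table. Induction on $i$ gives $K\subseteq S$. ◊
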